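# How much Gaussian mixtures must improve on the best Gaussian: sharp exponents for log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zobay (2014) gave local sufficient conditions for a mixture to improve on the best single-component variational approximation. We determine how large an improvement can be guaranteed when the components are Gaussian. Suppose that the best Gaussian approximation of a log-concave density on $\mathbb R^d$ has Kullback-Leibler error $K\le1$. For every $\eta>0$ and $k\ge2$, some mixture of $k$ Gaussians with proportional covariances lowers this error by at least $c_\eta^d\min\{K^{2+\eta},kK^{1+d/4}\}$. For fixed $k$ and $d$, the resulting exponent $\max\{2,1+d/4\}$ is optimal as $K\to0$, even if the covariances are unrestricted. For $d\ge5$ and small $K$, the worst-case gain of two components is determined up to a factor $C^d\log(1/K)$. Without log-concavity, we obtain a target-dependent lower bound that is positive for every non-Gaussian target with finite error.

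**AMS subject classifications:** Primary 62F15; secondary 62E17.
**Keywords and phrases:** Variational inference, normal mixtures, log-concave densities, Ornstein-Uhlenbeck semigroup.

## 1. Introduction

Variational Bayes (VB) replaces a target density $p$ on $\mathbb R^d$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)=\int q\log(q/p)$. Gaussians are a standard choice, and mixtures are the obvious next step when one Gaussian fits poorly. This raises a basic question. If the best Gaussian leaves a given error, how much of it is a mixture certain to remove?

Let $\mathcal Q_k$ be the set of mixtures of at most $k$ nondegenerate Gaussians. Let $\mathcal L_k\subset\mathcal Q_k$ consist of the *locked* mixtures, whose covariances are multiples of one matrix. The single-Gaussian error and the two gains are

$$K(p)=\inf_{\mathcal Q_1}\mathrm{KL}(q\|p),\qquad G_k(p)=K(p)-\inf_{\mathcal Q_k}\mathrm{KL}(q\|p),\qquad G_k^L(p)=K(p)-\inf_{\mathcal L_k}\mathrm{KL}(q\|p).$$

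We assume $K(p)<\infty$ throughout.

Jaakkola and Jordan (1998) showed that $G_k\le\log k$; see Li, Golub and Lu (2026) for a recent use of this ceiling. In the other direction, Zobay (2014), who introduced locked mixtures to make VB computations tractable, analyzed the stability of the single-component optimum. His Theorem 2 and Corollary 1 show that the gain is positive if a certain matrix $A$ has a negative eigenvalue. A related splitting analysis for maximum likelihood is due to Fukumizu, Akaho and Amari (2003). Zobay's criterion applies to general component families, but it can be inconclusive and gives no size for the gain. He also observed smaller gains in higher dimensions and left open how far locking is responsible.

Later theory has mostly studied convergence as components are added, as in variational boosting (Guo et al. 2016, Campbell and Li 2019). Huix et al. (2024) bound the error by $C(p)(1+\log k)/k$ for targets that are themselves Gaussian location mixtures. Petit-Talamon, Lambert and Korba (2025) extend this to varying isotropic covariances, and Nguyen (2026) studies approximability in the forward divergence. These results do not bound from below the gain of a few components over the optimal Gaussian. We are not aware of an earlier such bound in terms of $K(p)$ and $d$ alone.

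The present paper gives such a bound for all log-concave targets, without assumptions on smoothness or conditioning. For example, if $d\ge5$ and $K(p)\le1$, then

$$G_2^L(p)\ge c^d\,K(p)^{1+d/4}\tag{1}$$

with an absolute constant $c>0$. For small errors, this is attained up to a factor $C^d\log(1/K)$ even without locking. For $d\le4$ the optimal exponent is $2$.

Section 2 derives a lower bound for arbitrary targets, which removes the eigenvalue hypothesis for Gaussian components. Section 3 states the log-concave guarantee and its converses, and Sec. 4 concludes. The longer proofs are in the appendices.

## 2. The gain of a normal mixture

### 2.1. Basic relations

(i) The function $\mathrm{KL}(\cdot\|p)$ is weakly lower semicontinuous and has weakly compact sublevel sets. Suppose that mixtures in $\mathcal Q_k$ converge weakly to an absolutely continuous law. Along a subsequence the weights converge. The components with positive limiting weight are tight, so along a further subsequence they converge to Gaussians, which must be nondegenerate. Proportionality of covariances survives the limit. Hence the sublevel sets within $\mathcal Q_k$ and $\mathcal L_k$ are also compact, and a best Gaussian exists.

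(ii) Write $\gamma$ for the density of $\mathcal N(0,I)$, $E$ for integration against $\gamma$, and $\|\cdot\|_r$ for the $L^r(\gamma)$ norm. The symbol $\mathbb E$ refers to auxiliary randomness. If $p\propto\gamma e^g$, then

$$\Gamma(q):=\mathrm{KL}(\gamma\|p)-\mathrm{KL}(q\|p)=\int g\,(q-\gamma)-\mathrm{KL}(q\|\gamma).\tag{2}$$

(iii) The quantities $K$, $G_k$ and $G_k^L$ are affinely invariant. When proving lower bounds, we choose coordinates in which $\gamma$ is a best Gaussian and set

$$g=\log(p/\gamma)+K(p).$$

Then $g\in L^1(\gamma)$ and $Eg=0$. For Gaussian trial functions $q_\theta$, Zobay's matrix is $A=-\int g\,\partial_{\theta\theta}q_\theta$, evaluated at $q_\theta=\gamma$. It therefore tests $g$ only against polynomials of degree at most four.

### 2.2. A lower bound for arbitrary targets

To take all of $g$ into account, we use the Ornstein-Uhlenbeck semigroup

$$P_tf(x)=\mathbb Ef(e^{-t}x+s_tZ),\qquad s_t^2=1-e^{-2t},\qquad Z\sim\gamma .$$

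It is symmetric with respect to $\gamma$ and multiplies Hermite polynomials of degree $n$ by $e^{-nt}$.

**Theorem 1.** *For every density $p$ with $K(p)<\infty$, every $k\ge2$ and every $t>0$,*

$$e^{G_k^L(p)}-1\ \ge\ \frac1{16}\min\big\{1,(k-1)(\tanh t)^{d/2}\big\}\,\|P_tg\|_1^2 .$$

*In particular, $G_2^L(p)>0$ unless $p$ is Gaussian.*

The proof quantifies the directional-derivative criterion of Lindsay (1983) and Zobay (2014, Eq. (17)). The components are selected at random, as in Maurey's method (Pisier 1981).

*Proof.* Let $q_z$ be the density of $\mathcal N(e^{-t}z,s_t^2I)$. Then $q_z/\gamma$ is bounded, $\int gq_z=P_tg(z)$, and $\int q_z\,\gamma(z)dz=\gamma$. For $X(z)=\|q_z/\gamma\|_2$, Gaussian integration gives

$$X(z)^2=(1-e^{-4t})^{-d/2}\exp\frac{|z|^2}{e^{2t}+1},\qquad \bar X:=EX=(\coth t)^{d/4}.$$

Let $r$ be a nonnegative combination of $k-1$ of the $q_z$. Put $m=1+\int r$ and $q=(\gamma+r)/m\in\mathcal L_k$. We use $e^y\ge1+y$, and $(1+y)(1-\log(1+y))\ge1-y^2/2$ for $y\ge0$, to obtain

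$$e^{\Gamma(q)}\ge m\,(1+\Gamma(q)-\log m)=\int(\gamma+r)\Big(1+g-\log\frac{\gamma+r}\gamma\Big)\ge1+\int gr-\frac12\|r/\gamma\|_2^2 .\tag{3}$$

Draw $z_1,\dots,z_{k-1}$ independently from the density $X\gamma/\bar X$. For $w\ge0$, take

$$r=\frac w{k-1}\sum_i\frac{\bar X}{X(z_i)}\mathbf 1\{P_tg(z_i)>0\}\,q_{z_i}.$$

Since $EP_tg=0$, we have $\mathbb E\int gr=\frac w2\|P_tg\|_1$. Since $0\le\mathbb Er\le w\gamma$, independence gives

$$\mathbb E\|r/\gamma\|_2^2\le w^2\big(1+\bar X^2/(k-1)\big).$$

Averaging (3) and optimizing over $w$ yields

$$e^{G_k^L}-1\ge\frac{\|P_tg\|_1^2}{8\,(1+\bar X^2/(k-1))},$$

which implies the stated bound.

Finally, the Fourier transform of $\gamma P_tg$ is $e^{-s_t^2|\xi|^2/2}\,\widehat{\gamma g}(e^{-t}\xi)$. Thus $P_tg=0$ only if $g=0$, that is, only if $p=\gamma$. □

## 3. Guaranteed improvement for log-concave targets

### 3.1. Main results

Theorem 1 is weak when smoothing nearly erases $g$. Log-concavity limits the extent to which this can happen and leads to a uniform guarantee.

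**Theorem 2.** *For each $\eta\in(0,1/4]$ there is $c_\eta>0$ with the following property. Let $d\ge1$, $k\ge2$ and $0<\kappa\le1$. Every log-concave density $p$ on $\mathbb R^d$ with $\kappa\le K(p)<\infty$ satisfies*

$$G_k^L(p)\ \ge\ c_\eta^d\,\min\big\{\kappa^{2+\eta},\ k\,\kappa^{1+d/4}\big\}.$$

Let $\mathcal G_k(d,\kappa)$ and $\mathcal G_k^L(d,\kappa)$ be the infima of $G_k(p)$ and $G_k^L(p)$ over these targets. Each of the two terms in the minimum reflects an obstruction.

**Theorem 3.** *(a) There are absolute constants $c,C>0$ such that, for all $d\ge1$, $k\ge2$ and $0<\kappa\le c$,*

$$\mathcal G_k(d,\kappa)\le C^d\,k\,\kappa^{1+d/4}\log(k/\kappa).$$

*(b) For each $k\ge2$ there are $c_k,C_k>0$ such that, for all $d\ge1$ and $0<\kappa\le c_k$,*

$$\mathcal G_k(d,\kappa)\le\kappa^2\,(\log(1/\kappa))^{C_k}.$$

Letting $\eta\downarrow0$ in Theorem 2 gives the exact exponent.

**Corollary 1.** *For fixed $d\ge1$ and $k\ge2$,*

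$$\lim_{\kappa\downarrow0}\frac{\log\mathcal G_k(d,\kappa)}{\log\kappa}=\lim_{\kappa\downarrow0}\frac{\log\mathcal G_k^L(d,\kappa)}{\log\kappa}=\max\Big\{2,\ 1+\frac d4\Big\}.$$

Taking $\eta=1/4$ gives (1) and the following bounds, which are uniform in the dimension.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for $d\ge5$, $0<\kappa\le c$ and $2\le k\le2\kappa^{(5-d)/4}$,*

$$c^d\,k\,\kappa^{1+d/4}\le\mathcal G_k^L(d,\kappa)\le\mathcal G_k(d,\kappa)\le C^d\,k\,\kappa^{1+d/4}\log(1/\kappa).$$

The main step toward Theorem 2 is to show that $g$ remains visible at some smoothing time at least of order $\sqrt{K(p)}$.

**Proposition.** *For each $\eta\in(0,1/4]$ there are $B,C_0\ge1$ and $\tau_0\in(0,1)$, independent of $d$, such that the following holds. Let $p=e^{-V}$ with $V$ convex and Lipschitz, and let $\gamma$ be its best Gaussian approximation. If $0<\tau\le\tau_0$ and*

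$$\|P_tg\|_1\le\varepsilon(t):=B^{-d}\,\tau\,(\tau/t)^{1+\eta}\qquad\text{for all }t\in[\tau,1],\tag{4}$$

*then $K(p)\le C_0\tau^2$.*

Appendix A proves a transport inequality, and Appendix B uses it to prove the Proposition and Theorem 2. Theorem 3 is proved in Appendices C and D.

### 3.2. Discussion and examples

(i) The two obstructions are of different kinds. In part (a), the error is spread over roughly $\kappa^{-d/4}$ small random dents in the density, too many for a few components to fit. In part (b), it comes from a steep cutoff in the tail, which a fixed number of positively weighted Gaussians cannot imitate efficiently.

(ii) For fixed $k$ and a sufficiently small fixed $\kappa$, the worst-case gain decays exponentially in $d$, with or without locking. Removing the locking condition therefore cannot, in general, cure the loss of effectiveness in high dimension.

(iii) Theorem 2 covers the Bayesian lasso with fixed hyperparameters and the densities proportional to $\exp(-|x|^\beta)$ with $\beta\ge1$, $\beta\ne2$. For $\beta>2$, Zobay (2014) found no gain from centered isotropic components. A gain is guaranteed once the means are free.

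(iv) Zobay's pairwise entropy formula is exact for $k=2$. Our two-component guarantees thus apply directly to the objective that his method minimizes.

## 4. Summary and conclusions

For Gaussian components, the local criterion for improvement can be replaced by quantitative statements. (i) Two locked components give an explicit positive gain for every non-Gaussian target with finite error. (ii) For log-concave targets, the gain is bounded below in terms of the error and the dimension alone. (iii) For fixed $k$ and $d$, the optimal small-error exponent is $\max\{2,1+d/4\}$, whether or not the covariances are locked.

A factor $C^d\log(1/\kappa)$ remains between the bounds of Corollary 2, and for $d\le4$ we determine only the exponent. The results concern the best mixture and do not address the cost of finding it.

## Appendix A: A transport bound for the single-Gaussian error

Let $p=e^{-V}$ be as in the Proposition, so that $g=(|x|^2-d)/2-V+EV$. Stationarity of $\gamma$ with respect to mean and covariance gives

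$$E\nabla V=0,\qquad E[\nabla V\,x^T]=I.\tag{A.1}$$

By Gaussian integration by parts, $g$ is orthogonal to all polynomials of degree at most two. Averaging $V(x)\ge V(y)+\nabla V(y)\cdot(x-y)$ over $y\sim\gamma$ gives $V\ge EV-d$. Hence

$$g\le U:=(d+|x|^2)/2.\tag{A.2}$$

For $t,\delta>0$ define the matrix fields

$$H_t=e^{2t}\nabla^2P_tV=I-e^{2t}\nabla^2P_tg,\qquad S_\delta=\int_0^\infty e^{-t}H_{t+\delta}\,dt .$$

Convexity gives $H_t\succeq0$, and (A.1) gives $EH_t=I$. Also $H_{t+u}=P_uH_t$. As $P_u$ has a strictly positive kernel, $H_t$ and $S_\delta$ are positive definite. Moreover,

$$ES_\delta=I,\qquad S_\delta\succeq e^{-u}S_{\delta+u}=e^{-u}P_uS_\delta\quad(u\ge0).\tag{A.3}$$

**Lemma 1.** *With $\varphi(s)=s-1-\log s$, we have $K(p)\le\delta d+E\operatorname{tr}\varphi(S_\delta)$.*

The proof combines the transport method of Cordero-Erausquin (2002) with the semigroup covariance formula used for Stein kernels (Nourdin and Peccati 2009). A related pairing of the Brenier map with concavity of $\log\det$ appears in arXiv:2612.50034. The idea of estimating the divergence through fluctuations of $g$ appears in Dehaene (2019).

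*Proof.* There is a convex function $\phi$ such that $T=\nabla\phi$ pushes $\gamma$ to $p$ (Brenier 1991). Its almost-everywhere Hessian $J$ satisfies $\gamma=p(T)\det J$ almost everywhere (McCann 1997). Its distributional Hessian $D^2\phi$ is a positive semidefinite matrix measure dominating $J\,dx$. Since $p$ is log-concave, $T\in L^2(\gamma)$. Convexity and (A.1) give

$$K(p)=E[V-V(T)+\log\det J]\le d-E[\nabla V\cdot T]+E\log\det J .$$

The function $\Theta(t)=E[P_t\nabla V\cdot T]$ is continuous on $[0,\infty)$ and tends to zero at infinity. Since $\nabla P_t\nabla V=e^{-t}H_t$, integration by parts gives

$$-\Theta'(t)=-e^{-t}\int T\cdot\operatorname{div}(\gamma H_t)=e^{-t}\int\gamma\operatorname{tr}(H_t\,D^2\phi)\ge e^{-t}E\operatorname{tr}(H_tJ).$$

A cutoff argument justifies this step, because $H_t$ and its derivatives are bounded for fixed $t>0$. Integrating, and discarding $t<\delta$, we get

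$$E[\nabla V\cdot T]\ge E\operatorname{tr}(e^{-\delta}S_\delta J).$$

For positive definite $S$ and $J$, we have $d-\operatorname{tr}(SJ)+\log\det J\le-\log\det S$. Apply this with $S=e^{-\delta}S_\delta$ and use $E\operatorname{tr}S_\delta=d$. □

## Appendix B: Proofs of the Proposition and Theorem 2

*Proof of the Proposition.* Constants $C$ depend only on $\eta$, never on $B$. Polynomial factors in $d$ are absorbed into $C^d$. We choose $B$ large and then $\tau_0$ small. Put

$$t_1=\tau^{\eta/5},\qquad R^2=d/t_1,\qquad\Omega=\{|x|\le R\},\qquad\omega=B^{-d}\tau^{2+\eta/2},\qquad\|f\|_*=E[U|f|].$$

We may assume $t_1\le1/100$ and $10\tau/t_1\le\log2$. Note that $P_tU\le2U$, and that $U\le R^2$ on $\Omega$. We also have

$$R^2\varepsilon(t)\le d\omega\quad(t_1\le t\le1),\qquad E[U^2;\,|x|>R/4]\le\omega.\tag{B.1}$$

The first bound follows by comparing powers of $\tau$. The second follows, for small $\tau_0$, from the Cauchy-Schwarz inequality and $\gamma(|x|>R/4)\le2^{d/2}e^{-d/(64t_1)}$.

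*Step 1: the region outside $\Omega$.* Let $\psi_0=(|x|^2-R^2/16)_+$ and $\psi=P_{\log2}\psi_0\ge0$. Outside $\Omega$,

$$\psi\ge|x|^2/4-R^2/16\ge U/8.$$

By symmetry of the semigroup, $E[U\psi]\le2E[U\psi_0]\le4\omega$. The function $\psi_0$ differs from a quadratic by at most $R^2/16$, and $P_{\log2}g$ is orthogonal to quadratics. Thus $|E[g\psi]|\le R^2\varepsilon(\log2)\le d\omega$. By (A.2), $U-g\ge0$ and $|g|\le(U-g)+U$, so

$$E[U|g|;\Omega^c]\le8E[\psi(U-g)]+\omega\le C^d\omega.\tag{B.2}$$

*Step 2: truncation.* Let $M_tf(x)=\mathbb Ef(x+s_tZ)=P_tf(e^tx)$. For $t\le t_1$, define $t'$ by $s_{t'}=2s_t$; then $t\le t'\le5t$. Convexity gives

$$2M_tV-M_{t'}V\le V\le M_tV.$$

In terms of $g$, this says $M_tg-s_t^2d/2\le g\le2M_tg-M_{t'}g+s_t^2d$. Therefore

$$|g|\le2|M_tg|+|M_{t'}g|+2td.\tag{B.3}$$

For $t\le5t_1$ and $x\in\Omega$ we have $\gamma(x)\le e^{2tR^2}\gamma(e^tx)$. A change of variables gives

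$$E[|M_tf|^j;\Omega]\le e^{2tR^2}\|P_tf\|_j^j,\qquad j=1,2.\tag{B.4}$$

Together with (4), these estimates imply

$$E[(|g|-2td)_+;\Omega]\le3e^{10d}\varepsilon(t),\qquad\tau\le t\le t_1.\tag{B.5}$$

Let $b$ be $g$ clipped to $[-2t_1d,2t_1d]$, let $b_0$ be $g$ clipped to $[-2\tau d,2\tau d]$, and put $h=g-b$. From (B.1), (B.2) and (B.5),

$$\|h\|_*\le C^d\omega,\qquad\|g-b_0\|_1\le C^dB^{-d}\tau.\tag{B.6}$$

Since $\int_\tau^\infty\varepsilon(t)\,dt=B^{-d}\tau^2/\eta$, the same estimates give

$$\|b-b_0\|_2^2=4d\int_\tau^{t_1}E(|b|-2td)_+\,dt\le C^dB^{-d}\tau^2.\tag{B.7}$$

Finally, (4) and (B.6) give

$$\|P_\tau b_0\|_2^2\le2\tau d\,\|P_\tau b_0\|_1\le C^dB^{-d}\tau^2.\tag{B.8}$$

*Step 3: a dimension-free bound on $\|b\|_2$.* We now use (B.3) at the shorter time $t=\tau/d$. It yields

$$|b_0|\le2|M_tb_0|+|M_{t'}b_0|+2\tau+\min\{2\tau d,\ 2|M_t(g-b_0)|+|M_{t'}(g-b_0)|\}.$$

At both times $t$ and $t'$, the factor in (B.4) is at most $2$. The square of the last term therefore has integral over $\Omega$ at most $12\tau d\,\|g-b_0\|_1\le C^dB^{-d}\tau^2$. By (B.2), $E[b_0^2;\Omega^c]\le C^dB^{-d}\tau^2$ as well. Hence

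$$\|b_0\|_2\le3\sqrt2\,\|P_{\tau/d}b_0\|_2+2\tau+C^dB^{-d/2}\tau .$$

Splitting the Hermite expansion at degree $3d/\tau$ gives

$$\|P_{\tau/d}b_0\|_2\le e^{-3}\|b_0\|_2+e^{3d}\|P_\tau b_0\|_2 .$$

As $3\sqrt2e^{-3}<1/4$, the term $\|b_0\|_2$ can be absorbed on the left. With (B.7), (B.8) and $B$ large, we conclude that

$$\|b\|_2\le4\tau.\tag{B.9}$$

*Step 4: estimates for $S_\delta$.* Write $S_\delta=I-\mathcal R_\delta g$, where

$$\mathcal R_\delta f=\int_0^\infty e^{-t}e^{2(t+\delta)}\nabla^2P_{t+\delta}f\,dt .$$

For $0<\delta\le1$, this operator satisfies the Frobenius-norm bounds

$$E\|\mathcal R_\delta f\|_F^2\le2\|f\|_2^2,\qquad E\|\mathcal R_\delta f\|_F\le C\log(e/\delta)\,\|f\|_* .\tag{B.10}$$

For the first, a Hermite component $f_n$ of degree $n\ge2$ is mapped to $e^{-(n-2)\delta}\nabla^2f_n/(n-1)$. These images are orthogonal, and $E\|\nabla^2f_n\|_F^2=n(n-1)\|f_n\|_2^2$. For the second, use

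$$e^{2t}\nabla^2P_tf(x)=s_t^{-2}\,\mathbb E[f(Y)(ZZ^T-I)],\qquad Y=e^{-t}x+s_tZ .$$

When $x\sim\gamma$, we have $Y\sim\gamma$ and $\mathbb E[|Z|^2\mid Y]\le2U(Y)$. The mean Frobenius norm is thus at most $4s_t^{-2}\|f\|_*$, and integration in $t$ gives the claim.

Next, split the weighted norm over $\Omega$ and $\Omega^c$, using $|P_{1/2}g|\le2t_1d+P_{1/2}|h|$ on the latter:

$$\|P_{1/2}g\|_*\le R^2\varepsilon(1/2)+2t_1d\,E[U;\Omega^c]+2\|h\|_*\le C^d\omega .$$

Since $\mathcal R_1g=e\,\mathcal R_{1/2}P_{1/2}g$, (B.10) and Markov's inequality show that the set $D=\{\|S_1-I\|_F>1/2\}$ satisfies

$$\gamma(D)\le C^d\omega\le1/4.\tag{B.11}$$

By (A.3), $S_\delta\succeq I/6$ outside $D$.

We also need a lower bound on $D$. For any $x$, choose $u$ with $e^{-2u}=1/(32U(x))$. Then

$$\mathrm{KL}\big(\mathcal N(e^{-u}x,s_u^2I)\,\|\,\gamma\big)\le e^{-2u}U(x)=1/32.$$

By Pinsker's inequality, this Gaussian gives $D^c$ mass at least $5/8$. Thus $P_uS_1(x)\succeq I/4$, and (A.3) gives

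$$S_\delta(x)\succeq C^{-1}U(x)^{-1/2}I.\tag{B.12}$$

*Step 5: conclusion.* For $s\ge1/6$ we have $\varphi(s)\le C\min\{(s-1)^2,|s-1|\}$, and for $s<1/6$ we have $\varphi(s)\le\log(1/s)$. Also $\min\{(y+z)^2,|y+z|\}\le4y^2+2|z|$. By Weyl's inequality, the ordered eigenvalues of $I-S_\delta$ differ from those of $\mathcal R_\delta b$ by at most $\|\mathcal R_\delta h\|_F$. With (B.12), it follows that

$$\operatorname{tr}\varphi(S_\delta)\le C\big(\|\mathcal R_\delta b\|_F^2+d\,\|\mathcal R_\delta h\|_F+d\log(2+U)\mathbf 1_D\big).$$

By (B.1), $E[\log(2+U);D]\le\log(2+R^2)\gamma(D)+C\omega$. Take $\delta=\tau^2/d$. Lemma 1, (B.6) and (B.9)–(B.11) now give

$$K(p)\le C\tau^2+C^dB^{-d}\tau^{2+\eta/2}\log(1/\tau)\le C_0\tau^2$$

for $B$ large. □

*Proof of Theorem 2.* Suppose first that $V=-\log p$ is Lipschitz. Take $\tau=c\sqrt\kappa$, with $c=c(\eta)$ so small that $\tau\le\tau_0$ and $C_0\tau^2<\kappa$. Then (4) fails at some $t\in[\tau,1]$. Since $\tanh t\ge t/2$ there, Theorem 1 gives

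$$e^{G_k^L}-1\ge\frac1{16}B^{-2d}\tau^2(\tau/t)^{2+2\eta}\min\Big\{1,\frac k2(t/2)^{d/2}\Big\}.$$

The logarithm of the right side is concave in $\log t$, so its minimum is at $t=\tau$ or $t=1$. The right side is therefore at least $c_1^d\min\{\tau^{4+2\eta},k\tau^{2+d/2}\}$ for some $c_1=c_1(\eta)\in(0,1)$. The claim follows from $\log(1+y)\ge y/2$ on $[0,1]$.

In general, $K(p)<\infty$ forces the convex function $V$ to be finite everywhere. Integrability gives $V(x)\ge\alpha|x|-\alpha'$ for some $\alpha>0$. For $n\ge\alpha$, the convex Lipschitz functions

$$V_n(x)=\inf_y\{V(y)+n|x-y|\}$$

satisfy the same bound and increase to $V$. In particular, $\int e^{-V_n}\to1$.

The functionals $\int q\log q+\int qV_n$ increase to $\mathrm{KL}(q\|p)$. By Sec. 2.1(i), they are lower semicontinuous with compact sublevel sets in $\mathcal Q_1$ and in $\mathcal L_k$, so their minima converge. For $p_n\propto e^{-V_n}$, we thus have $K(p_n)\to K(p)$ and $G_k^L(p_n)\to G_k^L(p)$. Apply the Lipschitz case with $\kappa/2$ and decrease $c_\eta$. □

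## Appendix C: Targets with random dents

We prove Theorem 3(a). Perturbing a convex function in many independent small regions is an idea from the entropy lower bounds of Dudley (1974) and Bronshtein (1976). Here the regions are allowed to overlap, which keeps the constants under control in high dimension.

**Lemma 2.** *For $0<\delta\le1/2$, the class $\{\min(q,2\gamma):q\in\mathcal Q_k\}$ contains a $\delta$-net in $L^1(dx)$ of size $N$ with $\log N\le Ckd^2\log(kd/\delta)$, where $C$ is absolute.*

*Proof.* Let $T\ge2$. Call a Gaussian $q_i$ extreme if a covariance eigenvalue lies outside $[1/T,T]$ or its mean has norm greater than $T$. In that case $\int\min(q_i,\gamma)\le CT^{-1/4}$. To see this, separate the two laws by a slab of half-width $T^{-1/4}$ for a small eigenvalue, by a slab of half-width $T^{1/4}$ for a large one, and otherwise by a half-space at distance $T/2$.

With $T=(Ck/\delta)^4$, deleting all extreme components changes $\min(q,2\gamma)$ by at most $\delta/4$ in $L^1(dx)$. The remaining weights, means and covariances have at most $3kd^2$ coordinates, each bounded by $T$. Their map into $L^1(dx)$ has Lipschitz constant polynomial in $k,d,T$. A grid gives a $\delta/2$-cover of the stated size, and moving its centers into the class gives the net. □

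*The construction.* Let $\sigma>0$ be smaller than a suitable absolute constant. Set

$$m=(d+2)\sigma/2,\qquad \beta(x)=(m-|x|^2/2)_+,$$

and let $v$ be the volume of the support of $\beta$. Then

$$\int\beta=v\sigma,\qquad\sigma^{d/2}\le v\le(C\sigma)^{d/2}.$$

Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $dy/v$, and define

$$W(x)=\max_{y\in\Pi}\beta(x-y),\qquad p\propto\gamma e^{-W}.$$

The function $|x|^2/2+W$ is the supremum of $|x|^2/2$ and affine functions, so $p$ is log-concave. Since $0\le W\le m$, we have $K(p)<\infty$.

The mean $\mu=\mathbb EW(x)$ does not depend on $x$. Bounding the maximum by a sum gives $\mu\le\sigma$. The event that exactly one dent covers $x$ gives $\mu\ge\sigma/e$. We use (2) with $g=\mu-W$, so that $g\le\sigma\le1/2$ and $|g|\le m$.

*Concentration.* Wu (2000) proved that a bounded functional $F$ of a Poisson process with intensity $\lambda$ satisfies

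$$\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le\mathbb E\Big[e^F\int\Psi(D_yF)\,\lambda(dy)\Big].$$

Here $D_yF$ is the change caused by adding a point at $y$, and $\Psi(z)=ze^z-e^z+1$. Note that $\Psi(z)\le z^2$ for $|z|\le1$.

For a deterministic bounded integrable function $u$, take $F=\int gu$. Then $\mathbb EF=0$ and

$$|D_yF|\le(\beta*|u|)(y)\le v\sigma\sup|u|.$$

Young's inequality gives $\int(D_yF)^2dy/v\le v\sigma^2\int u^2$. Wu's inequality for $\theta F$ therefore bounds the derivative of $\theta^{-1}\log\mathbb Ee^{\theta F}$ by $v\sigma^2\int u^2$, as long as $|\theta|v\sigma\sup|u|\le1$. Integrating,

$$\log\mathbb E\exp\Big(\theta\int gu\Big)\le\theta^2v\sigma^2\int u^2\qquad\text{if }|\theta|\,v\sigma\sup|u|\le1.\tag{C.1}$$

*All mixtures gain little.* The function $y\log y-y+1$ is at least $(y-1)^2/4$ on $[0,2]$ and at least $1/4+(y-2)/2$ on $[2,\infty)$. Put $u=\min(q,2\gamma)-\gamma$. Since $\gamma\le1$ pointwise,

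$$\mathrm{KL}(q\|\gamma)\ge\frac14\int u^2+\frac12\int(q-2\gamma)_+ .$$

Let $\bar u$ be $u$ clipped to $[-2m,2m]$. Using first $g\le1/2$ and then $|g|\le m$, we get

$$\Gamma(q)\le\int(gu-u^2/4)\le\int(g\bar u-\bar u^2/4)=:\Phi(q).$$

For $\theta=1/(4v\sigma m)$, (C.1) gives $\mathbb Ee^{\theta\Phi(q)}\le1$. Moreover, $\Phi$ is $2m$-Lipschitz as a function of $\min(q,2\gamma)\in L^1(dx)$. Apply Markov's inequality and a union bound to the net of Lemma 2, with $\delta=v\sigma$. With probability at least $0.98$, for both $j=1$ and $j=k$,

$$\sup_{\mathcal Q_j}\Gamma\le Cjd^4v\sigma^2\log(j/\sigma).\tag{C.2}$$

*The Gaussian error is large enough.* By (C.1), the random variable $\bar W=EW$ has variance at most $2v\sigma^2$. For small $\sigma$, it exceeds $\sigma/3$ with probability at least $0.98$. The random variable $\gamma(W=0)\in[0,1]$ has mean $1/e$, so it exceeds $1/6$ with probability at least $1/5$.

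Fix a realization with these two properties and (C.2). Since $e^y\ge1+y+y_+^2/2$,

$$\mathrm{KL}(\gamma\|p)=\log Ee^{\bar W-W}\ge\log(1+\sigma^2/108).$$

Now $K(p)=\mathrm{KL}(\gamma\|p)-\sup_{\mathcal Q_1}\Gamma$, and $d^4(C\sigma)^{d/2}\log(1/\sigma)\to0$ uniformly in $d$ as $\sigma\to0$. Thus $K(p)\ge\sigma^2/200$ for small $\sigma$. Also $G_k(p)\le\sup_{\mathcal Q_k}\Gamma$. Taking $\sigma^2=200\kappa$ in (C.2) proves Theorem 3(a). □

## Appendix D: Targets with a tail cutoff

We prove Theorem 3(b). In this appendix, constants depend only on $k$. For weights $w_i\ge0$, not necessarily normalized, and parameters $\theta_i=(\mu_i,v_i)\in\mathbb R^2$ with the maximum norm, write

$$F(z)=\sum_{i=1}^kw_i\big(e^{\mu_iz+v_iz^2/2}-1\big)=\sum_{j\ge1}F_jz^j .$$

Part (i) of the next lemma is an instance of the Bautin ideal method (see Françoise and Yomdin 1997).

**Lemma 3.** *There are $n\in\mathbb N$, $r\in(0,1)$ and $C$ such that $N(F)=\max_{j\le n}|F_j|$ has the following properties.*

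*(i) If $\lambda>0$ and $|\lambda\mu_i|,|\lambda^2v_i|\le r$ for all $i$, then $|F(z)|\le C\max(1,\lambda)^nN(F)$ for complex $|z|\le\lambda r$.*

*(ii) If $T$ is sufficiently large and all $|\theta_i|\le T$, then $w_i\le T^CN(F)$ for every $i$ with $|\theta_i|\ge1/T$.*

*Proof.* (i) The ring of holomorphic germs at the origin in $(z,w,\theta)$ is local and Noetherian. The ideal $\mathcal I$ generated by all the $F_j$ is therefore generated by $F_1,\dots,F_n$ for some $n$. For every $l$ we have $F\in\mathcal I+(z^l)$, so $F\in\mathcal I$ by Krull's intersection theorem. Hence $|F(z)|\le CN(F)$ near the origin. Homogeneity removes the restriction on $w$. The substitution $(z,\mu_i,v_i)\mapsto(z/\lambda,\lambda\mu_i,\lambda^2v_i)$ gives (i).

(ii) Let $\alpha(T)$ be the infimum of $N(F)$ subject to $w_1=1$, $|\theta_1|\ge1/T$ and all $|\theta_i|\le T$. By the Tarski-Seidenberg theorem, $\alpha$ is semialgebraic. A positive semialgebraic function on a half-line is eventually at least $T^{-C}$ (Bochnak, Coste and Roy 1998, Ch. 2). It is therefore enough to show that $\alpha(T)>0$.

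Suppose instead that $N(F)\to0$ along an admissible sequence. We may assume that each $\theta_i$ converges. Write $F=F^0+F^1$, where $F^0$ collects the terms with $\theta_i\to0$. Let $w^1\ge1$ be the total weight of $F^1$, and divide all weights by $N(F^0)+w^1$. We then have $N(F^0)+w^1=1$, and still $N(F)\to0$.

By (i), for each $\lambda\ge1$ we eventually have $|F^0(z)|\le C\lambda^n$ on $|z|\le\lambda r$. Along a subsequence, $F^0$ thus converges locally uniformly to an entire function of polynomial growth, that is, to a polynomial $P$. We may also assume that the weights in $F^1$ converge, say to $\bar w_i\ge0$. Then

$$N(P)+\sum_i\bar w_i=1.\tag{D.1}$$

By (i) with $\lambda=r/T$, we have $F\to0$ near the origin. Hence

$$P(z)+\sum_i\bar w_i\big(e^{\bar\mu_iz+\bar v_iz^2/2}-1\big)=0,\qquad(\bar\mu_i,\bar v_i)\ne0 .$$

Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb C[z]$. As the $\bar w_i$ are nonnegative, they must all vanish, and so must $P$. This contradicts (D.1). □

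*The construction.* For small $a>0$, put

$$R^2=8\log(1/a),\qquad W(x)=a\,e^{Rx_1-R^2/2},\qquad p\propto\gamma e^{-W}.$$

This target is log-concave. We have $EW=a$ and $E\sqrt W=a^{3/2}$. Since $1-e^{-W}\le\sqrt W$,

$$a\ge\mathrm{KL}(\gamma\|p)=a+\log Ee^{-W}\ge a+\log(1-a^{3/2}).\tag{D.2}$$

Let $q\in\mathcal Q_k$ have first marginal $\sum_iw_i\mathcal N(\mu_i,1+v_i)$, and form the corresponding $F$. Let $\Delta$ be the $L^1$ distance from this marginal to the univariate standard normal density $\gamma_1$. By (2), data processing and Pinsker's inequality,

$$\Gamma(q)\le-aF(R)-\Delta^2/2.\tag{D.3}$$

With $\epsilon=\max(a,\Delta)$, we claim that

$$F(R)\ge-R^C\epsilon.\tag{D.4}$$

Each component contributes at least $-w_i$ to $F(R)$. To prove (D.4), we may therefore delete components of total weight at most $R^C\epsilon$.

First delete those with $w_i\le4\epsilon$. The marginal has mass at most $\Delta+e^{-R^2/2}\le2\epsilon$ outside $[-R,R]$. Each remaining component thus has more than half its mass in this interval. This forces $|\mu_i|\le R$ and $1+v_i\le4R^2$.

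Let $\tilde q$ be the remaining part of the marginal and $\tilde F$ the corresponding function. The generating function of the Hermite polynomials gives

$$\tilde F_j=\frac1{j!}\int\mathrm{He}_j\,(\tilde q-\gamma_1),\qquad\int|\tilde q-\gamma_1|\le(4k+1)\epsilon .$$

For $j\le n$, the range $|x|\le R^3$ contributes at most $R^C\epsilon$ to this integral. The rest contributes at most $R^Ce^{-cR^4}\le a$. Hence $N(\tilde F)\le R^C\epsilon$.

Now take $T=4R^2/r^3$. By Lemma 3(ii), the remaining components with $|\theta_i|\ge1/T$ have weights at most $R^C\epsilon$. Delete these too. Because all $|\theta_i|\le T$, the first $n$ coefficients are still bounded by $R^C\epsilon$. Lemma 3(i) with $\lambda=R/r$ applies to what is left and bounds its absolute value at $z=R$ by $R^C\epsilon$. This proves (D.4).

Maximizing (D.3) over $\Delta$ now gives $\sup_{\mathcal Q_k}\Gamma\le a^2R^C$. It follows that $G_k(p)\le a^2R^C$ and, by (D.2), that $K(p)\ge a/2$ for small $a$. Taking $a=2\kappa$ proves Theorem 3(b). □
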